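\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A first-order proof of convergence for the worst-performing class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class focused online learning (CFOL) trains a model on adaptively sampled classes. Pethick, Chrysos and Cevher proved a high probability bound on its worst class loss by combining a second-order regret bound, a variance estimate and two applications of Bernstein's inequality for martingales. We give a proof that uses none of these. The uniform part of the sampling distribution absorbs the curvature of the exponential update, so the total weight is controlled by the observed losses alone. A chord of the function $2^{-x}$ then converts this into a bound on the risk of each class. The proof takes less than a page and quotes only Hoeffding's inequality for independent variables. It covers the same step-size and assumptions, and it yields the original bound, with all its constants, as a consequence of a sharper one.
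\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier with good average robust accuracy may still fail on most examples of one class. To address this, \citet{pethick2023} introduced class focused online learning (CFOL), in which the bandit algorithm Exp3 \citep{auer2002} chooses the class of each training example. Their main theorem states that if the model has a mistake bound, then a small ensemble of its iterates has low empirical risk on every class with high probability.

Their proof works with second-order quantities throughout. It starts from a regret bound involving the squares of the loss estimates, and bounds those squares by the observed losses. It then estimates a conditional variance, in order to pass from estimates to risks by a martingale Bernstein inequality. The same inequality is used again for the ensemble.

In this work we show that no square or variance has to be estimated. With $k$ classes, CFOL samples each one with probability at least $1/(2k)$, and two direct uses of this floor are enough. Our contributions are as follows:
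\begin{itemize}
\item We observe that, since the floor is at least the step-size $\eta$, a loss of $\ell$ multiplies the total weight of Exp3 by at most $1+2\eta\ell$. This one-line estimate replaces the regret analysis.
\item The floor also puts the loss estimates in $[0,2k]$. We use only this range and unbiasedness to pass to the class risks, which removes the variance estimate and the Bernstein inequality.
\item We recover the full theorem, and in doing so replace its $1/\sqrt T$ term by a $1/T$ term, where $T$ is the number of iterations.
\end{itemize}

\section{Related work}

\paragraph{Minimizing the maximum}
The closest earlier proofs are those of \citet{pethick2023} and of \citet{shalev2016}, whose focused online learning (FOL) samples individual examples in place of classes. \citet{pethick2023} adapt both their regret argument, which rests on \citet[Thm.~2.22]{shalev2011}, and their use of a Bernstein-type inequality from the analysis of FOL. We keep the outline of these works: bound the estimates, pass to the risks, and subsample the iterates. What we change is how each stage is proved. The guarantee for FOL already has a $1/T$ rate, for a different step-size and up to unspecified constants, so we do not claim this order of convergence as new.

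\paragraph{Exponential weights}
Tracking the total weight is the standard way to analyze Exp3. \citet{auer2002} do so with a quadratic bound on the exponential, whereas we use $e^x\le 1/(1-x)$. A closely related device is the logarithmic reward estimate of \citet{audibert2010}, which replaces an increment $x$ by $-\log(1-x)$ and thereby turns this inequality into an identity. Here the estimator of CFOL is left as it is.

\paragraph{Concentration}
Exponential comparisons between a sum of bounded nonnegative variables and the sum of their conditional means go back to \citet{freedman1973}; see also \citet{kuszmaul2021}. The chord argument in Lemma~\ref{lm:risk} is an instance of this classical technique, and we give it in full. In the bandit literature, \citet{neu2015} likewise avoids Bernstein-type inequalities through a direct exponential moment computation, for a different, biased estimator.

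\section{Problem formulation and preliminaries}
\label{sec:setup}

\paragraph{Notation}
Classes are indexed by $y\in[k]=\{1,\dots,k\}$ and iterations by $t\in[T]$. Logarithms are natural, and $\operatorname{unif}(A)$ is the uniform distribution on a finite set $A$.

Class $y$ has a finite nonempty set $\mathcal N_y$ of training examples, and $L_{y,i}(\theta)$ is the loss of the model $\theta$ on example $i\in\mathcal N_y$. In adversarial training this is the largest loss over the allowed perturbations of the example, but its form plays no role below. The goal is to control, for all $y$ at once, the empirical class-conditioned risk
\[
\widehat L_y(\theta):=\frac1{|\mathcal N_y|}\sum_{i\in\mathcal N_y}L_{y,i}(\theta).
\]

\section{Method}
\label{sec:method}

Algorithm~\ref{algo:cfol} is CFOL with mixing parameter $\gamma=1/2$, the value for which the theorem is stated. Iterations are numbered $1,\dots,T$, as in the original analysis.

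\begin{algorithm}[ht]
Input: a step-size $\eta$, an initial model $\theta^1$ and an update rule for the model. Set $w^1=0\in\mathbb R^k$\;
\For{$t=1,\dots,T$}{
$q^t_y=e^{w^t_y}\big/\sum_{z=1}^k e^{w^t_z}$ and $p^t_y=\frac1{2k}+\frac12q^t_y$ for all $y$\;
draw $y^t\sim p^t$ and $i^t\sim\operatorname{unif}(\mathcal N_{y^t})$, and observe $\ell_t:=L_{y^t,i^t}(\theta^t)$\;
update the model on this example to obtain $\theta^{t+1}$\;
$\widetilde L^t_y=\mathbf 1_{\{y=y^t\}}\,\ell_t/p^t_y$ and $w^{t+1}_y=w^t_y+\eta\widetilde L^t_y$ for all $y$\;
}
\caption{Class focused online learning \citep{pethick2023}}
\label{algo:cfol}
\end{algorithm}

The weight update is printed in \citet{pethick2023} with a minus sign. This is a misprint: their analysis treats the losses as rewards for the sampler, which requires the plus sign used here. Appendix~\ref{app:sign} confirms that the theorem fails with the minus sign.

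\subsection{Convergence rate}
\label{sec:theory}

Suppose that some class has high risk for many iterations. Because of the uniform mixing, the algorithm is very likely to notice, and the weight of that class grows exponentially. On the other hand, the total weight can grow only as fast as the model incurs loss. A model whose total loss is bounded therefore cannot leave any class behind for long. We use the same mistake bound as \citet{pethick2023}.

\begin{assumption}
\label{asm:mistake}
There is a finite constant $C\ge k\log k$ such that $\sum_{t=1}^T L_{y^t,i^t}(\theta^t)\le C$ whichever classes $y^t\in[k]$ and examples $i^t\in\mathcal N_{y^t}$ are presented to the model.
\end{assumption}

\begin{theorem}
\label{thm:convergence}
Run Algorithm~\ref{algo:cfol} with $\eta=\sqrt{\log k/(4kC)}$, and suppose that Assumption~\ref{asm:mistake} holds and that $\ell_t\in[0,1]$ for all $t$. Draw $t_1,\dots,t_n$ i.i.d.\ from $\operatorname{unif}([T])$, independently of the run. Let $\delta\in(0,1)$ and $\lambda=\log(2k/\delta)$. Then, with probability at least $1-\delta$,
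\begin{equation}
\label{eq:sharp}
\max_{y\in[k]}\frac1n\sum_{j=1}^n\widehat L_y(\theta^{t_j})
\le\frac{6C}{T}+\frac{4k\lambda}{T}+\sqrt{\frac{\lambda}{2n}},
\end{equation}
and on the same event
\begin{equation}
\label{eq:original}
\max_{y\in[k]}\frac1n\sum_{j=1}^n\widehat L_y(\theta^{t_j})
\le\frac{6C}{T}+\sqrt{\frac{4k\lambda}{T}}+\frac{(1+2k)\lambda}{3T}+\sqrt{\frac{2\lambda}{n}}+\frac{2\lambda}{3n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convergence}. Inequality~\eqref{eq:original} is Theorem~1 of \citet{pethick2023}. To certify a worst class risk of $\varepsilon$ it needs $T$ of order $C/\varepsilon+k\lambda/\varepsilon^2$, while \eqref{eq:sharp} needs only order $(C+k\lambda)/\varepsilon$.

\section{Conclusion}

We have derived the convergence guarantee of CFOL from the lower bound $1/(2k)$ on its sampling probabilities. This floor limits both the growth of the total weight and the size of the estimates. Once it is used in these two places, the regret bound, the variance estimate and the martingale Bernstein inequality can all be dropped, and the resulting bound is sharper.

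\begin{thebibliography}{9}
\bibitem[Freedman(1973)]{freedman1973}
D. Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Convergence analysis}
\label{app:convergence}

\subsection{Preliminary and notation}

Write $S_y:=\sum_{t=1}^T\widehat L_y(\theta^t)$. Let $\E_t$ denote expectation conditional on everything that precedes the draw of $y^t$, including $\theta^t$ and $p^t$. By the sampling rule,
\begin{equation}
\label{eq:estimator}
0\le\widetilde L^t_y\le 2k
\qquad\text{and}\qquad
\E_t\big[\widetilde L^t_y\big]=p^t_y\cdot\frac{\widehat L_y(\theta^t)}{p^t_y}=\widehat L_y(\theta^t).
\end{equation}
Every example has positive probability of being drawn at every iteration, so the hypothesis $\ell_t\in[0,1]$ also gives $\widehat L_y(\theta^t)\in[0,1]$.

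The one result we quote is needed only for the ensemble. If $Z_1,\dots,Z_n$ are i.i.d.\ in $[0,1]$ with mean $\mu$, then $\Prob\big(\frac1n\sum_jZ_j>\mu+\varepsilon\big)\le e^{-2n\varepsilon^2}$ for every $\varepsilon>0$ \citep[Thm.~1]{hoeffding1963}.

\subsection{Convergence results}

We first bound the estimates. Both lemmas assume the hypotheses of Theorem~\ref{thm:convergence}.

\begin{lemma}
\label{lm:weights}
On every run, $\sum_{t=1}^T\widetilde L^t_y\le4C$ for all $y\in[k]$.
\end{lemma}

\begin{proof}
If $k=1$ then $\widetilde L^t_1=\ell_t$ and Assumption~\ref{asm:mistake} gives the claim. Otherwise $0<\eta\le1/(2k)$, because $C\ge k\log k$. Let $W^t=\sum_z e^{w^t_z}$, and for a given $t$ abbreviate $p=p^t_{y^t}$ and $q=q^t_{y^t}$. The key observation is that
\[
p-\eta\ell_t\ \ge\ p-\frac1{2k}\ =\ \frac q2\ >\ 0.
\]
Only the weight of class $y^t$ changes at iteration $t$. For $x<1$, the inequality $e^{-x}\ge1-x$ rearranges to $e^x-1\le x/(1-x)$, and taking $x=\eta\ell_t/p$ gives
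\[
\frac{W^{t+1}}{W^t}
=1+q\big(e^{\eta\ell_t/p}-1\big)
\le1+\frac{q\,\eta\ell_t}{p-\eta\ell_t}
\le1+2\eta\ell_t
\le e^{2\eta\ell_t}.
\]
Multiply over $t$, and use $W^1=k$ and $\sum_t\ell_t\le C$. Since $\log k=4kC\eta^2\le2\eta C$, we get
\[
\eta\sum_{t=1}^T\widetilde L^t_y=w^{T+1}_y\le\log W^{T+1}\le\log k+2\eta C\le4\eta C.\qedhere
\]
\end{proof}

Next we pass from the estimates to the risks.

\begin{lemma}
\label{lm:risk}
For each $y\in[k]$, we have $\Prob(S_y>6C+4k\lambda)\le e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $X_t=\widetilde L^t_y/(2k)\in[0,1]$. By convexity, $2^{-x}\le1-x/2$ on $[0,1]$, so \eqref{eq:estimator} gives
\[
\E_t\big[2^{-X_t}\big]\le1-\frac{\widehat L_y(\theta^t)}{4k}\le e^{-\widehat L_y(\theta^t)/(4k)}.
\]
Each of the positive factors $2^{-X_t}e^{\widehat L_y(\theta^t)/(4k)}$ thus has conditional mean at most $1$. By the tower rule, their product has mean at most $1$. Lemma~\ref{lm:weights} says that $\sum_tX_t\le2C/k$, and hence
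\[
1\ \ge\ \E\big[2^{-\sum_tX_t}\,e^{S_y/(4k)}\big]\ \ge\ 4^{-C/k}\,\E\big[e^{S_y/(4k)}\big].
\]
By Markov's inequality and $4<e^{3/2}$,
\[
\Prob(S_y>6C+4k\lambda)\le4^{C/k}\,e^{-3C/(2k)-\lambda}\le e^{-\lambda}.\qedhere
\]
\end{proof}

It remains to draw the ensemble.

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Fix $y$. Conditionally on the run, the variables $\widehat L_y(\theta^{t_j})$ are i.i.d.\ in $[0,1]$ with mean $S_y/T$. By Hoeffding's inequality, their average exceeds $S_y/T+\sqrt{\lambda/(2n)}$ with probability at most $e^{-\lambda}$. A union bound over these $k$ events and the $k$ events of Lemma~\ref{lm:risk} shows that \eqref{eq:sharp} fails with probability at most $2ke^{-\lambda}=\delta$.

If $4k\lambda\le T$, then $4k\lambda/T\le\sqrt{4k\lambda/T}$, so \eqref{eq:sharp} implies \eqref{eq:original}. Otherwise the right side of \eqref{eq:original} exceeds $1$, while its left side is at most $1$.
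\end{proof}

\section{The sign of the update}
\label{app:sign}

This section is not part of the proof. It shows that \eqref{eq:original} is false for the update $w^{t+1}_y=w^t_y-\eta\widetilde L^t_y$.

Take $k=24$, an integer $C\ge k\log k$, $T=12C$ and $\delta=1/4$. Let the model have loss $1$ on class $1$ until that class has been drawn $C$ times, and loss $0$ in all other cases. Then Assumption~\ref{asm:mistake} holds. With the minus sign, $w^t_1\le0=w^t_y$ for all $y\ne1$, so $p^t_1\le1/24$, and class $1$ is drawn at most $C/2$ times in expectation. By Markov's inequality it is drawn fewer than $C$ times with probability at least $1/2>\delta$. On that event the left side of \eqref{eq:original} equals $1$, whereas the right side tends to $1/2$ as $C,n\to\infty$.

\end{document}
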